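# Minimax Error and Order-Optimal Grids for Discretization in Lipschitz Dynamic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bertsekas showed that, for Lipschitz problems with finitely many disturbance values, discretized dynamic programming has an error at most proportional to the mesh. We ask how small the error can be made from the same data. Under his assumptions we give a finite procedure that encloses both the optimal value and the return of a computed control law in an interval whose length is given by a scalar recursion. For convex state spaces, finite control sets and state-independent probabilities, this recursion gives the exact minimax error in the value on every grid. On a cube of dimension $s\ge2$ we then find the best grids, up to a factor depending only on $s$. For discounted problems of this kind with effective horizon $T$ and dynamics nonexpansive in the Euclidean norm, deterministic algorithms need to examine $\Theta(T^{(3s-1)/2}\epsilon^{-s})$ states in the worst case to reach a small accuracy $\epsilon$. The usual estimate is $O(T^{2s}\epsilon^{-s})$.**

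## I. Introduction

A numerical solution of a dynamic program over a continuum can consult the model at only finitely many points. Bertsekas [2, Proposition 2] proved that a piecewise-constant approximation gives a value and a control law with errors $O(d_s+d_c)$, where $d_s$ and $d_c$ are the meshes of the state and control grids. The power of the mesh cannot be improved. The constant, however, grows with the horizon, and its $s$th power enters the number of grid points needed in dimension $s$. It is therefore natural to ask what the best use of a given grid is, and which grids are best.

Explicit constants and extensions to general transition kernels appear in [4], [7], [13], [16]. These estimates add up one error per stage. For nonexpansive dynamics and discount factor $1-1/T$, the best of them are of order $T^2d_s$, which calls for $(T^2/\epsilon)^s$ states. Chow and Tsitsiklis [3] obtained complexity bounds for Lipschitz transition densities, an assumption that excludes the discrete disturbances of [2]. Belomestny [1] recently determined the logarithm of the simulation cost at one state, up to a constant factor, for kernels nonexpansive with respect to the maximum norm.

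We keep the model of [2], in which the system function can be evaluated and distances are Euclidean. Proposition 2 gives an error bound under the assumptions of [2]. For convex state spaces, finite control sets and state-independent probabilities, it identifies the minimax error of every grid exactly. In that setting Proposition 3 shows that, on the best grids in a cube, the errors of successive stages combine in the $\ell_q$ norm with $q=2s/(s-1)$. These grids put all their points on the walls of a coarse partition. Proposition 6 gives the resulting complexity of nonexpansive discounted problems, with a matching lower bound for adaptive deterministic algorithms. To our knowledge these results are new. They count evaluations of the model, not arithmetic operations. Proposition 4 gives a smaller gain, an $\ell_2$ law on convex state spaces, with no more states than the procedure of [2].

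Several ingredients have precedents. Worst-case dynamic programming on a finite abstraction is used in [12], and lower bounds from indistinguishable problems are standard [15]. Square-root accumulation of errors is known for semi-Lagrangian schemes [6], [11] and in quantization [9]; see also the random rounding of [10]. What Proposition 4 adds is its validity on arbitrary grids, with the best constants for both the value and the control law. Its rounding weights are a special case of a theorem of Foster and Hart [5, Theorem 10], and its control law follows the idea of extremal aiming [8]. The geometric question behind Proposition 3 is a single-scale relative of Danzer's problem [14].

## II. Discretization Procedures—Finite Horizon

Consider the algorithm

$$J_N=g_N,\qquad J_k(x)=\sup_{u\in U_k(x)}Q_k(x,u;J_{k+1}),\qquad x\in S_k,\quad 0\le k<N, \tag{1}$$

$$Q_k(x,u;F)=\sum_{w\in W_k}p_k(w|x,u)\{g_k(x,u,w)+F[f_k(x,u,w)]\}. \tag{2}$$

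Each $S_k$ is a compact subset of a Euclidean space, each $W_k$ is finite, and $f_k$ takes values in $S_{k+1}$. All sets are nonempty. The return $J_k^\mu$ of a control law $\mu$, with $\mu_k(x)\in U_k(x)$, is obtained by putting $u=\mu_k(x)$ in (1).

We assume that $g_N$ is $M_N$-Lipschitz, and we use the conditions

$$\begin{aligned}\|f_k(x,u,w)-f_k(z,v,w)\|&\le L_k\rho,\\ |g_k(x,u,w)-g_k(z,v,w)|&\le M_k\rho,\\ \tfrac12\textstyle\sum_w|p_k(w|x,u)-p_k(w|z,v)|&\le\nu_k\rho\end{aligned} \tag{3}$$

in one of two forms. Each follows from the assumptions of the same name in [2].

### Assumptions A

The set $U_k(x)=C_k$ is finite and independent of $x$, and (3) holds for $u=v$ with $\rho=\|x-z\|$.

### Assumptions B

The sets $U_k(x)$ are compact subsets of a Euclidean space, and $x\mapsto U_k(x)$ is $P_k$-Lipschitz in the Hausdorff metric. Condition (3) holds for $u\in U_k(x)$ and $v\in U_k(z)$ with $\rho=\|x-z\|+\|u-v\|$.

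We first dispose of the dependence of the probabilities on the state. Let $B_k$ be a known upper bound on $\sum_{j\ge k}(\sup g_j-\inf g_j)$, and set

$$K_k=M_k+\nu_kB_k,\qquad K_N=M_N. \tag{4}$$

*Proposition 1:* Let Assumptions A or B hold, and let $F$ be $J_{k+1}$ or any $J^\mu_{k+1}$. Suppose that $u\in U_k(x)$, $v\in U_k(z)$ and $\|x-z\|+\|u-v\|\le\rho$, with $u=v$ under Assumptions A. Then

$$\Big|Q_k(x,u;F)-\sum_wp_k(w|z,v)\{g_k(z,v,w)+F[f_k(x,u,w)]\}\Big|\le K_k\rho. \tag{5}$$

*Proof:* The expression in braces in (2) varies with $w$ by at most $B_k$. Replacing $p_k(\cdot|x,u)$ by $p_k(\cdot|z,v)$ therefore changes the sum by at most $\nu_kB_k\rho$. Replacing $g_k(x,u,w)$ by $g_k(z,v,w)$ then changes it by at most $M_k\rho$. Q.E.D.

Choose finite grids $G_k\subset S_k$ and $H_k(z)\subset U_k(z)$ for $z\in G_k$. Suppose that every point of $S_k$ is within $d_k$ of $G_k$, and that every point of $U_k(z)$ is within $e_k$ of $H_k(z)$. Under Assumptions A take $H_k(z)=C_k$ and $P_k=e_k=0$. In both cases put $P_N=e_N=0$. The *grid data* are the values of $f_k,g_k,p_k$ on these grids.

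We shall use two facts, valid for $x\in S_k$ and $z\in G_k$.

1. For each $u\in U_k(x)$ there is $v\in H_k(z)$ with $\|u-v\|\le P_k\|x-z\|+e_k$.
2. For each $v\in H_k(z)$, a nearest point of $U_k(x)$, called the *projection* of $v$, is within $P_k\|x-z\|$ of $v$.

Under Assumptions A both are read with $u=v$.

The quality of a grid will be measured by

$$\omega_k(r)=\max_{\substack{x,y\in S_k\\ \|x-y\|\le r}}\ \min_{z\in G_k}\big(\|x-z\|+\|z-y\|\big). \tag{6}$$

This is the worst-case length of a trip between two points at distance at most $r$, when the trip must visit the grid. The function $\omega_k$ is bounded and nondecreasing, and it is right-continuous by compactness. It satisfies $\omega_k(r)\le r+2d_k$.

### The Bracketing Procedure

Fix $\eta>0$ and maps $\pi_k:S_k\to S_k$ with finite ranges $X_k$ such that $\|\pi_kx-x\|\le\eta$. The sets $X_k$ serve only for computation, and the model is not evaluated on them.

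For $\xi\in X_k$ and $z\in G_k$ write $t=(1+P_k)(\|\xi-z\|+\eta)$, and define

$$V_N(\xi)=\max_{z\in G_N}\{g_N(z)-K_Nt\}, \tag{7}$$

$$V_k(\xi)=\max_{z\in G_k,\ v\in H_k(z)}\Big\{\sum_wp_k(w|z,v)\big[g_k(z,v,w)+\min_{\xi'}V_{k+1}(\xi')\big]-K_kt\Big\}. \tag{8}$$

The minimum is over all $\xi'\in X_{k+1}$ with $\|\xi'-f_k(z,v,w)\|\le L_kt+\eta$. This set contains $\pi_{k+1}f_k(z,v,w)$, so it is nonempty.

The control $\mu_k(x)$ is the projection on $U_k(x)$ of the control in a pair $(z,v)$ that attains (8) at $\xi=\pi_kx$.

### The Rounding Procedure

Here the sets $S_k$ are assumed convex. For each $y\in S_k$ there is a probability vector $\beta_k(\cdot|y)$ on $G_k$ such that

$$\sum_z\beta_k(z|y)\|x-z\|^2\le\|x-y\|^2+d_k^2\qquad\text{for all }x\in S_k. \tag{9}$$

The argument is that of [5]. The function $\sum_z\beta(z)\|x-z\|^2-\|x-y\|^2$ is affine in the probability vector $\beta$ and affine in $x$. For each $x$, a point mass makes it at most $d_k^2$. The minimax theorem now gives (9). For $y\in G_k$ we take the point mass at $y$.

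Put $\hat J_N=g_N$ on $G_N$. For $z\in G_k$ and $y\in S_k$ let

$$\hat J_k(z)=\max_{v\in H_k(z)}Q_k(z,v;\hat J_{k+1})\quad(k<N),\qquad \hat J_k(y)=\sum_z\beta_k(z|y)\hat J_k(z). \tag{10}$$

This is a dynamic program with state spaces $G_k$. To obtain a control law, set $\Phi_N(r)=K_Nr$ and

$$\begin{aligned}\Psi_k(r)&=\Phi_k\big(\min\{\operatorname{diam}S_k,\ (r^2+d_k^2)^{1/2}\}\big),\\ \Phi_k(r)&=K_k\rho+\Psi_{k+1}(L_k\rho),\qquad \rho=(1+P_k)r+e_k.\end{aligned} \tag{11}$$

Let $\Phi_k^0,\Psi_k^0$ be the same functions with all $e_j$ replaced by zero. At state $x$, select $z\in G_k$ maximizing $\hat J_k(z)-\Phi^0_k(\|x-z\|)$. The control $\hat\mu_k(x)$ is the projection on $U_k(x)$ of a control that attains (10) at $z$.

## III. Convergence and Optimality Results

We state the results at stage zero. Other stages are covered by passing to the tail problem. Define

$$r_0=0,\qquad\rho_k=(1+P_k)\omega_k(r_k)+e_k,\qquad r_{k+1}=L_k\rho_k,\qquad D=\sum_{k=0}^NK_k\rho_k. \tag{12}$$

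The next proposition is our main result.

*Proposition 2:*

(a) Under Assumptions A or B, the bracketing procedure satisfies

$$V_0(\pi_0x)\le J_0^\mu(x)\le J_0(x)\le V_0(\pi_0x)+D(\eta),\qquad x\in S_0, \tag{13}$$

where $D(\eta)$ is given by (14) below and tends to $D$ as $\eta\downarrow0$.

(b) Fix convex sets $S_k$, arbitrary grids $G_k$, and constants $L_k,M_k$. Over the problems satisfying Assumptions A with $\nu_k=0$,

$$\inf_{\mathcal A}\ \sup_{\text{problems}}\ \sup_{x\in S_0}|J_0(x)-\mathcal A(\text{grid data},x)|=\frac D2,$$

where the infimum is over all estimates $\mathcal A$.

*Proof:* (a) We show by backward induction that $V_k(\pi_kx)\le J_k^\mu(x)$. For $k=N$ this follows from the Lipschitz condition on $g_N$.

For $k<N$, let $(z,v)$ be the pair selected at $\pi_kx$, and let $u=\mu_k(x)$. Fact 2 gives $\|x-z\|+\|u-v\|\le t$. Hence $\pi_{k+1}f_k(x,u,w)$ is admissible in the minimum in (8). By induction, that minimum is at most $J^\mu_{k+1}[f_k(x,u,w)]$. Proposition 1 now gives

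$$V_k(\pi_kx)\le Q_k(x,u;J^\mu_{k+1})=J_k^\mu(x).$$

For the last inequality in (13), put

$$r_0'=\eta,\quad\rho_k'=(1+P_k)(\omega_k(r_k')+\eta)+e_k,\quad r'_{k+1}=L_k\rho_k'+\eta,\quad D(\eta)=\sum_kK_k\rho_k'. \tag{14}$$

Right-continuity of the $\omega_k$ gives $D(\eta)\to D$. Let

$$\Delta_k=\sup\{J_k(y)-V_k(\xi):\ y\in S_k,\ \xi\in X_k,\ \|\xi-y\|\le r_k'\}.$$

Given such $\xi,y$, choose $z\in G_k$ with $\|\xi-z\|+\|z-y\|\le\omega_k(r'_k)$. Put $t'=(1+P_k)\|y-z\|+e_k$, so that $t+t'\le\rho_k'$. For $k=N$ this gives $\Delta_N\le K_N\rho_N'$.

For $k<N$ and $u\in U_k(y)$, choose $v$ by Fact 1. Every $\xi'$ admissible in (8) for $(z,v,w)$ satisfies

$$\|\xi'-f_k(y,u,w)\|\le L_kt+\eta+L_kt'\le r_{k+1}'.$$

Therefore, by Proposition 1,

$$\begin{aligned}Q_k(y,u;J_{k+1})&\le\sum_wp_k(w|z,v)\big[g_k(z,v,w)+\min_{\xi'}V_{k+1}(\xi')\big]+\Delta_{k+1}+K_kt'\\&\le V_k(\xi)+K_k(t+t')+\Delta_{k+1}.\end{aligned}$$

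Thus $\Delta_k\le K_k\rho_k'+\Delta_{k+1}$, and (13) follows.

(b) The midpoint of the interval in (13) gives the upper bound. For the lower bound, let $x_k,y_k$ attain the maximum defining $\omega_k(r_k)=\rho_k$. Note that $x_0=y_0$. Define

$$\phi_k^-(x)=\|x-y_k\|,\qquad\phi_k^+(x)=\min_{z\in G_k}(\|x-z\|+\|z-y_k\|).$$

Both functions are 1-Lipschitz, and they agree on $G_k$ by the triangle inequality. Moreover $\phi_k^-(y_k)=0$ and $\phi_k^+(x_k)=\rho_k$.

Let $\gamma_k:[0,\infty)\to S_k$ move at unit speed along the segment from $y_k$ to $x_k$ and then remain at $x_k$. Consider the two problems, independent of $u$ and $w$, given by

$$f_k^\pm(x)=\gamma_{k+1}(L_k\phi_k^\pm(x)),\qquad g_k^\pm(x)=M_k\phi_k^\pm(x).$$

They satisfy Assumptions A and have the same grid data. Since $\|x_{k+1}-y_{k+1}\|\le L_k\rho_k$, we have $f_k^+(x_k)=x_{k+1}$. Also $f_k^-(y_k)=y_{k+1}$. Their values at $x_0$ are therefore $D$ and $0$, and any estimate misses one of them by at least $D/2$. Q.E.D.

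The crude bound $\omega_k(r)\le r+2d_k$ recovers the order $O(d_s+d_c)$ of [2]. On convex sets more is true. If $a=(1-\lambda)x+\lambda y$ with $0<\lambda<1$, the Cauchy–Schwarz inequality gives

$$(\|x-z\|+\|z-y\|)^2\le\frac{\|x-z\|^2}{\lambda}+\frac{\|z-y\|^2}{1-\lambda}=\|x-y\|^2+\frac{\|z-a\|^2}{\lambda(1-\lambda)}. \tag{15}$$

Taking $\lambda=1/2$ yields $\omega_k(r)^2\le r^2+4d_k^2$.

Inequality (15) requires a grid point near only one point in the middle part of each segment. This suggests the following construction in $[0,1]^s$. For integers $1\le m\le m'$, the *wall grid* $\Gamma(m,m')$ consists of the points having one coordinate in $\{0,1/m,\dots,1\}$ and all other coordinates in $\{(2i-1)/(2m'):1\le i\le m'\}$. It has at most $2sm(m')^{s-1}$ points, and it satisfies

$$\omega(r)^2\le\max\Big\{\frac{5s}{m^2},\ r^2+\frac{5s}{(m')^2}\Big\}. \tag{16}$$

To verify (16), suppose first that some coordinate of $x$ and $y$ differs by at least $2/m$. For some $\lambda\in[1/4,3/4]$, that coordinate of $a$ is a multiple of $1/m$. There is then a grid point with $\|z-a\|^2\le s/(2m')^2$, and (15) gives the second bound. Otherwise $\|x-y\|^2\le4s/m^2$. The midpoint is within $\sqrt s/(2m)$ of the grid, and (15) gives the first bound.

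*Proposition 3:* In the setting of Proposition 2(b), let $S_k=[0,1]^s$ with $s\ge2$, and put $q=2s/(s-1)$. Given positive integers $n_k$, define

$$\tau_0=n_0^{-1/s},\qquad\tau_{k+1}=\min\Big\{1,\ \big[(L_k\tau_k)^q+n_{k+1}^{-q/s}\big]^{1/q}\Big\}.$$

Then

$$\frac12\sum_{k=0}^NM_k\tau_k\ \le\ \inf_{|G_k|\le n_k}D\ \le\ 13\sqrt s\sum_{k=0}^NM_k\tau_k. \tag{17}$$

The upper bound is achieved with each $G_k$ a wall grid or a single point.

*Proof:* Put $A=13\sqrt s$. Fix $r\ge0$ and $n\ge1$, and write $h=n^{-1/s}$. We show that every grid with at most $n$ points satisfies the first inequality below, and that some such grid satisfies the second:

$$\min\{\tfrac12,[r^q+(h/2)^q]^{1/q}\}\le\omega(r)\le\min\{A,[r^q+(Ah)^q]^{1/q}\}. \tag{18}$$

Induction in (12) then gives $\rho_k\ge\tau_k/2$ for all grids, and $\rho_k\le A\tau_k$ for grids chosen successively. We use the identities $(q-2)(s-1)/2=1$ and $q(s-1)/2=s$.

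Let $R$ be the left side of (18). If $R\le r$, two points at distance $R$ show that $\omega(r)\ge R$. Otherwise put $b=(R^2-r^2)^{1/2}$. Then

$$R^{q-2}b^2\le R^q-r^q\le(h/2)^q,$$

and raising to the power $(s-1)/2$ gives $Rb^{s-1}\le2^{-s}/n$. The cube therefore contains

$$\lfloor1/R\rfloor\lfloor1/b\rfloor^{s-1}>\frac{2^{-s}}{Rb^{s-1}}\ge n$$

disjoint open boxes with sides $R,b,\dots,b$. One of them contains no grid point. Its inscribed ellipsoid is $\{z:\|x-z\|+\|z-y\|<R\}$, with foci $x,y$ at distance $r$. Hence $\omega(r)\ge R$.

For the second inequality, put $R=[r^q+(Ah)^q]^{1/q}$, $b=(R^2-r^2)^{1/2}$ and $\kappa=\sqrt{5s}$. If $R\ge\kappa$, a single point suffices, because $\omega\le2\sqrt s\le\kappa\le A$.

If $R<\kappa$, take $\Gamma(\lceil\kappa/R\rceil,\lceil\kappa/b\rceil)$. By (16), $\omega(r)\le R<A$. Since $q\le4$, we have $1-(r/R)^q\le2(1-(r/R)^2)$, and so $R^{q-2}b^2\ge(Ah)^q/2$. The number of points is thus at most

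$$\frac{2s(2\kappa)^s}{Rb^{s-1}}\le2s\,2^{(s-1)/2}\Big(\frac{2\kappa}A\Big)^sn\le\Big(\frac{4\sqrt{10}}{13}\Big)^sn\le n.$$

Q.E.D.

For example, let $L_k=M_k=1$, and allow $n=m^s$ points per stage with $m>N$. The worst-case errors in the value have the following orders.

| Grid and procedure | Error |
|---|---|
| Uniform grid, procedure of [2] | $N^2\,n^{-1/s}$ |
| Best product grid, best procedure | $N^{3/2}\,n^{-1/s}$ |
| Best grid, best procedure | $N^{3/2-1/(2s)}\,n^{-1/s}$ |

The first order is attained with cells that are products of intervals $[i/m,(i+1)/m)$, closed at 1 and represented by their centers. Let $g_k$ be the first coordinate, and let $f_k$ increase that coordinate by $1/(2m)$, capped at 1. The error at the origin is then $(N+1)(N+2)/(4m)$.

For the second row, a product grid has an axis with at most $m$ values. Some unit segment parallel to another axis therefore lies on a line at distance at least $1/(2m)$ from the grid. Hence $\omega(r)^2\ge r^2+m^{-2}$ for $r\le1$, and (15) gives the matching upper bound.

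The bracketing procedure needs the auxiliary sets $X_k$. The next result shows that the order in the second row can be reached without them. Put

$$\sigma_0=d_0,\qquad\sigma_{k+1}^2=L_k^2[(1+P_k)\sigma_k+e_k]^2+d_{k+1}^2,\qquad E=\sum_{k=0}^NK_k[(1+P_k)\sigma_k+e_k]. \tag{19}$$

For convex state spaces, (15) implies $D\le2E$.

*Proposition 4:*

(a) Under Assumptions A or B with convex $S_k$, the rounding procedure satisfies

$$|J_0-\hat J_0|\le E,\qquad 0\le J_0-J_0^{\hat\mu}\le2E.$$

(b) Let $N\ge1$, $0<\lambda<1$ and positive $L_k,M_k,d_k$ be given, with $\nu_k=P_k=e_k=0$. There are planar rectangles $S_k$ and grids of covering radii at most $d_k$ with the following property. Over deterministic two-control problems satisfying Assumptions A, every value estimate computed from the grid data has worst-case error at least $\lambda E$. Every deterministic control law so computed has worst-case loss at least $2\lambda E$.

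*Proof:* (a) Both $(1+P_k)\sqrt t+e_k$ and its square are concave and nondecreasing in $t$. By induction in (11), so are $\Phi_k(\sqrt t)$ and $\Phi_k^0(\sqrt t)$. We claim that for $x\in S_k$ and $z\in G_k$,

$$\hat J_k(z)-\Phi_k^0(\|x-z\|)\le J_k^{\hat\mu}(x)\le J_k(x)\le\hat J_k(z)+\Phi_k(\|x-z\|). \tag{20}$$

If (20) holds, average it with weights $\beta_k(z|y)$. Jensen's inequality and (9) give, for all $x,y\in S_k$,

$$\hat J_k(y)-\Psi_k^0(\|x-y\|)\le J_k^{\hat\mu}(x)\le J_k(x)\le\hat J_k(y)+\Psi_k(\|x-y\|). \tag{21}$$

The claim is clear for $k=N$. Assume (21) at stage $k+1$. Given $x,z$ and $u\in U_k(x)$, choose $v$ by Fact 1 and put $\rho=(1+P_k)\|x-z\|+e_k$. By (3), (5) and (21),

$$Q_k(x,u;J_{k+1})\le Q_k(z,v;\hat J_{k+1})+K_k\rho+\Psi_{k+1}(L_k\rho)\le\hat J_k(z)+\Phi_k(\|x-z\|).$$

This proves the last inequality in (20).

It suffices to prove the first inequality for the point $z$ selected by the control law, since that point maximizes the left side. Let $v$ be the control selected at $z$, and put $\rho=(1+P_k)\|x-z\|$. By Fact 2, (5) and (21),

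$$J_k^{\hat\mu}(x)\ge Q_k(z,v;\hat J_{k+1})-K_k\rho-\Psi^0_{k+1}(L_k\rho)=\hat J_k(z)-\Phi_k^0(\|x-z\|).$$

This completes the induction. Finally take $x=y$ in (21), and note that $\Psi_0^0(0)\le\Psi_0(0)\le E$.

(b) Put $\delta_k=\lambda d_k$, $a_0=0$ and $a_{k+1}=\lambda L_k\sigma_k$, so that $a_k^2+\delta_k^2=\lambda^2\sigma_k^2$. Working backward, choose positive odd multiples $Y_k$ of $\delta_k$ with $L_k(Y_k-\delta_k)\ge Y_{k+1}$. With $R=\max_ka_k$, let

$$S_k=[-R,R]\times[-Y_k-\delta_k,Y_k+\delta_k],$$

and write its points as $(a,y)$. Since $\delta_k<d_k$, there is a grid of covering radius at most $d_k$ lying on the lines $y\in2\delta_k\mathbb Z$. The function $b_k(y)=\max\{0,\delta_k-\big||y|-Y_k\big|\}$ vanishes on those lines.

For signs $\chi_+,\chi_-$ and $k\ge1$, define

$$\phi_k(a,y)=\frac{a_ka+\chi_{\operatorname{sgn}y}\,\delta_kb_k(y)}{\lambda\sigma_k},\qquad g_k=M_k\phi_k,\qquad f_k=\big([L_k\phi_k]_R,\ [L_ky]_{Y_{k+1}}\big),$$

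where $[\cdot]_R$ is truncation to $[-R,R]$. At stage zero the control is $u=\pm1$. There we replace $\chi_{\operatorname{sgn}y}$ by $\chi_u$, and the second component of $f_0$ by $uY_1$.

Each $\phi_k$ is 1-Lipschitz. On the strips where $b_k>0$, the second component of $f_k$ is constant. On the remaining strips, the two components depend separately on $a$ and on $y$. Thus $f_k$ is $L_k$-Lipschitz on every strip, and hence, being continuous, on $S_k$.

All four choices of signs give the same grid data. From $(0,Y_0)$, the control $u$ produces the states $(\chi_ua_k,uY_k)$ for $k\ge1$, and the return $\chi_u\lambda E$. The two problems with equal signs have values $\pm\lambda E$. In one of the two problems with opposite signs, the chosen first control loses $2\lambda E$. Q.E.D.

Since $D\le2E$, part (b) also shows that the loss bound $D$ of Proposition 2(a) cannot in general be reduced by any constant factor.

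## IV. Discounted Problems over an Infinite Horizon

Let the problem and the grids now be stationary, with discount factor $c\in(0,1)$, and put $T=1/(1-c)$. The optimal value $J$ is the unique bounded solution of

$$J(x)=\sup_{u\in U(x)}Q(x,u;cJ).$$

Take $K=M+\nu TB$, where $B\ge\sup g-\inf g$. With $\rho_k$ from (12) and $\sigma_k$ from (19), the latter truncated at $\operatorname{diam}S$ at every step, define

$$D_\infty=K\sum_{k\ge0}c^k\rho_k,\qquad E_\infty=K\sum_{k\ge0}c^k[(1+P)\sigma_k+e]. \tag{22}$$

Both sums are finite for every $L$, and both tend to zero with the meshes.

In (8) and (10), multiply the continuation value by $c$. The resulting equations are fixed-point equations of sup-norm contractions on finite sets, and they define $V$ and $\hat J$. In (11), multiply $\Psi_{k+1}$ by $c$, and let $\Phi,\Phi^0$ be the increasing limits as the horizon grows. These limits are finite, nondecreasing, and concave in $r^2$. The rules of Section II then define stationary laws $\mu$ and $\hat\mu$.

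*Proposition 5:* Under the stationary form of Assumptions A or B,

$$V(\pi x)\le J^\mu(x)\le J(x)\le V(\pi x)+D_\infty(\eta),$$

where $D_\infty(\eta)=K\sum_kc^k\rho_k'$ tends to $D_\infty$ as $\eta\downarrow0$. If $S$ is convex, then also $|J-\hat J|\le E_\infty$ and $J-J^{\hat\mu}\le2E_\infty$.

*Proof:* Proposition 1 holds for $F=cJ$ and $F=cJ^\mu$, because the expression in braces in (2) varies by at most $B+cTB=TB$.

Let $\Delta=\sup_x[V(\pi x)-J^\mu(x)]$, which is finite. The first induction step of Proposition 2(a) gives $\Delta\le c\Delta$, so $\Delta\le0$. The second gives $\Delta_k\le K\rho_k'+c\Delta_{k+1}$. The $\Delta_k$ are bounded, so $\Delta_0\le D_\infty(\eta)$. The limit in $\eta$ follows by dominated convergence.

For either outer inequality in (20), let $\Delta$ be the supremum over $x,z$ of its left side minus its right side. Averaging gives the corresponding inequality in (21) with the additive error $\Delta$. The induction step then gives $\Delta\le c\Delta$. Thus (20) and (21) hold, and $\Psi^0(0)\le\Psi(0)\le E_\infty$. Q.E.D.

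Finally, we allow the grid to be chosen adaptively. Consider stationary problems on a unit cube in $R^s$ that satisfy Assumptions A with $L=M=1$ and have two controls and $2^{s-1}$ equally likely disturbances. A *query* at $z$ returns $f(z,\cdot,\cdot)$ and $g(z,\cdot,\cdot)$.

Let $n(\epsilon)$ be the least number of queries with which a deterministic adaptive algorithm can approximate $J$ uniformly within $\epsilon$ on every such problem.

*Proposition 6:* For $s\ge1$, $T\ge2$ and $0<\epsilon\le T/6400$,

$$n(\epsilon)=\Theta\big(T^{(3s-1)/2}\epsilon^{-s}\big),$$

with constants depending only on $s$. The same holds for finding a control law that is $\epsilon$-optimal at every state. The upper bound uses one fixed wall grid, and it holds for any finite control set and any finite state-independent disturbance distribution.

*Proof:* Use $\Gamma(m,m')$ with $m=\lceil4\sqrt s\,T/\epsilon\rceil$ and $m'=\lceil m\sqrt T\rceil$. By (16) and induction, $\rho_k^2\le5s(1+k/T)/m^2$. Since $(1-c)\sum_kkc^k\le T$, Jensen's inequality gives

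$$D_\infty\le T\sqrt{10s}/m<\epsilon.$$

Proposition 5, with $\eta$ small, gives both guarantees. The grid has $O(m^sT^{(s-1)/2})$ points, which is the asserted order.

For the lower bound we construct three problems that the algorithm cannot distinguish. Put

$$\theta=\frac1{2\sqrt T},\qquad\alpha=1-2\theta^2,\qquad\ell=\frac{200\epsilon}T\le\frac1{32},\qquad t=\theta\ell.$$

Take $S=[-\frac14,\frac34]\times[0,1]^{s-1}$, with points $(a,y)$, controls $u=\pm1$ and disturbances $w\in\{0,1\}^{s-1}$. When $s=1$, omit $y$ and $w$. Define the 1-Lipschitz functions

$$\psi_u(a)=\begin{cases}a,&-\frac14\le a\le\frac14,\\ \frac12-a,&\frac14\le a\le\frac12,\\ u(a-\frac12),&\frac12\le a\le\frac34.\end{cases}$$

Run the algorithm on the problem

$$f^0=\big(\alpha\psi_u(a),\ (y+w)/2\big),\qquad g=|\psi_u(a)|.$$

Note that $|\psi_u(a)|$ does not depend on $u$. Suppose that the algorithm makes $n$ queries, where

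$$n(2\ell)^s\theta^{s-1}\le\tfrac1{32}. \tag{23}$$

Let $Z$ consist of the half-space $\{a\le0\}$ together with the points $(|\psi_u(a)|,y)$ for all queried $(a,y)$. Let $b$ be the minimum of $t$ and the distance to $Z$ in the norm $\max\{\theta|a|,\|y\|_\infty\}$. For $\chi=\pm1$, keep $g$ and set

$$f^\chi=\big(\alpha\psi_u(a)+\chi\theta\,b(\chi\psi_u(a),y),\ (y+w)/2\big).$$

At each queried point the argument of $b$ lies in $Z$. The algorithm therefore makes the same queries and returns the same output on all three problems.

We check that the new problems belong to the class. The first component of $f^\chi$ has absolute value at most $\alpha/4+\theta^2\ell\le1/4$. Suppose two states differ by $A$ in the first coordinate and by Euclidean distance $Y$ in the others. The values of $b$ then differ by at most $\theta A+Y$. The squared distance between the images is thus at most

$$[(1-\theta^2)A+\theta Y]^2+\tfrac14Y^2\le\big[(1-\theta^2)^2+\tfrac43\theta^2\big]\big(A^2+\tfrac34Y^2\big)+\tfrac14Y^2\le A^2+Y^2,$$

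by Cauchy–Schwarz and $\theta^2\le2/3$.

Now start from $x_0=(\frac12+a_0,y_0)$ with $0\le a_0\le\frac14$. After one step the first coordinate stays in $[-\frac14,\frac14]$, so only the first control $u$ matters. Under $f^0$, and under $f^\chi$ with $u=-\chi$, the reward at stage $k$ is $\alpha^ka_0$. Under $f^\chi$ with $u=\chi$, it is $a_k$, where

$$a_{k+1}=\alpha a_k+\theta b(a_k,y_k),\qquad y_{k+1}=(y_k+w_k)/2.$$

The advantage of $u=\chi$ is therefore the same for both signs. It equals

$$\Lambda(x_0)=\mathbb E\sum_kc^k(a_k-\alpha^ka_0)=\frac{c\theta}{1-c\alpha}\sum_kc^k\,\mathbb E\,b(a_k,y_k). \tag{24}$$

Since $0\le a_k-\alpha^ka_0\le\theta t/(1-\alpha)=t/(2\theta)$, we also have

$$b(a_k,y_k)\ge b(\alpha^ka_0,y_k)-t/2. \tag{25}$$

Take $(a_0,y_0)$ uniform on $[0,\frac14]\times[0,1]^{s-1}$. Each $y_k$ is then uniform and independent of $a_0$. For $k\le T$ we have $\alpha^k\ge1/2$, so $(\alpha^ka_0,y_k)$ has density at most 8.

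By (23), the part of $[0,\frac14]\times[0,1]^{s-1}$ on which $b<t$ has volume at most

$$\ell+n(2\ell)(2t)^{s-1}\le\tfrac1{16}.$$

Thus $b(\alpha^ka_0,y_k)=t$ with probability at least $1/2$. By (25) and $b\ge0$, the mean of $b(a_k,y_k)$ is at least $t/4$ for $k\le T$.

Furthermore, $c/(1-c\alpha)\ge T/3$ and $\sum_{0\le k\le T}c^k\ge T/2$. The average of (24) over $x_0$ is consequently at least

$$\frac{\theta tT^2}{24}=\frac{\ell T}{96}>2\epsilon.$$

Fix $x_0$ with $\Lambda(x_0)>2\epsilon$. The optimal values under $f^0$ and $f^{+1}$ differ there by more than $2\epsilon$, so the common estimate fails for one of them. If the common control law chooses $u$ at $x_0$, it loses $\Lambda(x_0)$ under $f^{-u}$.

A successful algorithm for either task must therefore violate (23). That is,

$$n>\frac1{32}\Big(\frac T{400\epsilon}\Big)^s(4T)^{(s-1)/2}.$$

Q.E.D.
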